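\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}_{\pi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Worst-Case Precision of the Spectral Profile Bound for Continuous State Markov Chains Without Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral profile bounds the $L^2$ mixing time of every lazy Markov chain. For \textit{reversible} chains, Kozma \cite{kozma} showed that this bound loses at most a $\log\log$ factor on finite state spaces. Karimian Sichani and Smith \cite{ks} gave a continuous state version, under an extra spectral assumption and with an additive error. We remove reversibility, the spectral assumption and the additive error, and we determine the worst-case loss up to universal constants. The loss depends on the warm-start constant $\beta$ and on the smallest sector containing the numerical range of $I-P$. If the half-angle of this sector is a fraction $a\in(0,1)$ of a right angle, then for large $\beta$ the worst-case loss has order
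\[
\frac{(\log\beta)^{a}}{a(1-a)^{2}}.
\]
It has order $\log\log\beta$ when $a=0$, which is the reversible case, and order $\beta$ when $a=1$, which is no restriction at all. Our upper and lower bounds match uniformly over all $a\in[0,1]$ and $\beta\ge1$. As an application we obtain a comparison bound for non-reversible chains.

\medskip
\noindent\textbf{Keywords:} Markov chains, Mixing time, Spectral profile, Non-reversibility, Sector condition

\noindent\textbf{MSC 2020 subject classifications:} 60J05, 47A12
\end{abstract}

\section{Introduction}

The spectral profile bound of Goel, Montenegro and Tetali \cite{gmt}, carried to continuous state spaces by Chen et al.\ \cite{chen}, estimates the mixing time of a Markov chain from its Dirichlet form alone. The Dirichlet form does not distinguish a chain from its time reversal, so the bound cannot detect any acceleration that comes from non-reversibility. How much can it lose, and how does the loss grow as a chain moves away from reversibility?

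Write $\tau$ for the $L^2$ mixing time and $\rho$ for the spectral profile bound. For finite reversible chains, Kozma \cite{kozma} proved that $\rho\le C\tau\log\log(1/\pi_{\min})$, and that this factor is optimal. The main theorem of Karimian Sichani and Smith \cite[Theorem 3.1]{ks} concerns reversible chains $P=\frac12(I+\tilde P)$ on continuous state spaces for which every $\tilde P(x,\cdot)$ is a $\beta$-warm start. Under an assumption on the eigenvalues and eigenfunctions of all restrictions of $\tilde P$, it states that
\begin{equation}\label{eq:old}
\tau\le\rho\le C\bigl(\log\lceil\log_2\beta\rceil+1\bigr)\tau+108\lceil\log_2\beta\rceil+7 .
\end{equation}

Our main result, Theorem \ref{thm:upper}, applies to every chain of this form, reversible or not. We measure non-reversibility by the \textit{sector index} $a\in[0,1]$. This is the largest possible value of $|\arg\langle(I-P)f,f\rangle_\pi|$, in units of a right angle (Definition \ref{def:sector}). Put $b=(1-a)^2\beta$ and
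\begin{equation}\label{eq:Psi}
\Psi_a(\beta)=
\begin{cases}
\displaystyle\frac{1}{(1-a)^2}\left(1+\int_1^{1+\log b}s^{a-1}\,ds\right), & b>1,\\[3mm]
\beta, & b\le1 .
\end{cases}
\end{equation}
When $\rho$ is computed with the best $L^2$ warm-start constant, we prove that
\begin{equation}\label{eq:new}
\tau\le\rho\le C\,\Psi_a(\beta)\,\tau
\end{equation}
with $C$ universal. Theorem \ref{thm:lower} shows that the factor $\Psi_a(\beta)$ is attained, up to a universal constant, for \textit{every} pair $(a,\beta)$. The three main regimes are
\[
\Psi_0(\beta)=1+\log(1+\log\beta),\qquad
\Psi_a(\beta)\sim\frac{(\log\beta)^a}{a(1-a)^2},\qquad
\Psi_1(\beta)=\beta,
\]
where the middle relation is for fixed $0<a<1$ and $\beta\to\infty$. Thus Kozma's double logarithm is the endpoint of a family of power laws, and it fails in every sector of positive angle. The case $a=0$ of Theorem \ref{thm:upper} implies \eqref{eq:old} without the spectral assumption.

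We also give a bound for reversible chains that does not involve $\beta$ (Corollary \ref{cor:rev}), a version for kernels without densities (Corollary \ref{cor:warm}), and a comparison bound (Corollary \ref{cor:comp}).

\subsection{Related Work}

The closest results are \cite{kozma,ks}. Both rest on the lower bound of \cite[Lemma 3.1]{gmt}, or an analogue of it, which comes from the spectral decomposition of the chain killed on leaving a set. Hermon and Peres \cite{hp} use killed chains to characterize the $L^2$ mixing time of reversible chains. Hermon \cite{hermon} shows that the $\log\log$ loss occurs already for graphs of bounded degree.

For non-reversible chains, Kozma \cite[Section 1.1]{kozma} points out, with reference to \cite{mt}, that a chain on $n$ states can have $\rho\ge cn^2$ and mixing time $O(n\log n)$. Quadratic speed-ups are also familiar from lifted chains \cite{clp}. Chatterjee \cite{chatterjee} and Eberle and L\"orler \cite{el} study relaxation times of non-reversible processes through singular values of the generator. We keep the usual spectral profile and ask how precise it is. We are not aware of an earlier result that relates this precision to the angle of a sector.

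We borrow several tools. The sector condition is classical \cite{kato}, and its use for non-reversible Markov processes is associated with Varadhan \cite{varadhan}. We replace the spectral theorem by the three-lines theorem; complex interpolation also underlies the log-Sobolev lower bound on the mixing time of reversible chains \cite{dsc}. Lemma \ref{lem:cheeger} adapts the step-function proof of the improved Cheeger inequality of Kwok et al.\ \cite{kllot}. Our examples follow Kozma's idea of placing one trap at each doubly exponential scale of measure. Each of our traps is built from a fractional power of the difference operator, a standard source of sectorial operators; see Dungey \cite{dungey}.

\subsection{Paper Guide}

Section \ref{sec:def} contains the definitions. The lemmas, the two theorems and their applications are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Appendix \ref{app} contains the estimates on fractional differences used in the examples, and a proof of the spectral profile bound in the generality we need.

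\section{Notations and Basic Definitions}\label{sec:def}

Let $P$ be a transition kernel on a Polish space $\X$, with a stationary probability measure $\pi$ that is not a point mass. We do not assume reversibility. The space $L^2(\pi)$ is complex, with inner product $\langle\cdot,\cdot\rangle_\pi$ and norm $\|\cdot\|_2$, and $\|\cdot\|$ applied to an operator is the operator norm. We write $\Pi f=\pi(f)=\int f\,d\pi$. If $\mu$ has density $h$ with respect to $\pi$, then $\mu P$ has density $P^*h$, where $P^*$ is the adjoint of $P$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Logarithms are natural. Since $\pi$ is taken, we write $\varpi=3.14159\ldots$

\begin{definition}[$L^2$ distance and mixing time]
For a probability measure $\mu$, let $d_2(\mu,\pi)=\|d\mu/d\pi-1\|_2$, with value $\infty$ if $\mu$ has no density. Let
\[
\tau_2(\epsilon;\mu,P)=\inf\{k\ge1:\ d_2(\mu P^k,\pi)\le\epsilon\}.
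\]
\end{definition}

The distance $d_2(\mu,\pi)$ is the supremum of $|\mu(g)-\pi(g)|$ over bounded measurable $g$ with $\|g\|_2\le1$. Hence it is convex under arbitrary mixtures, and it does not increase when $\mu$ is replaced by $\mu P$.

\begin{definition}[Lazy and exactly half-lazy]
The kernel $P$ is \emph{lazy} if $P=\frac12(I+\tilde P)$ for a transition kernel $\tilde P$. It is \emph{exactly half-lazy} if, in addition, each $\tilde P(x,\cdot)$ has a density $\tilde p(x,\cdot)$ with respect to $\pi$.
\end{definition}

A lazy chain started at a point keeps an atom there forever. The following notion discards this atom. It agrees with \cite[Definition 2.4]{ks} when $\pi$ has no atoms.

\begin{definition}[Approximate $L^2$ mixing time]
For exactly half-lazy $P$, let $\tau_{2,\delta}(\epsilon;P)$ be the least $k\ge1$ such that
\[
2^{-\lceil k/2\rceil}\le\delta\qquad\text{and}\qquad
\sup_{x\in\X}d_2\bigl(\delta_x\tilde PP^{\lceil k/2\rceil},\pi\bigr)\le\epsilon-\delta .
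\]
\end{definition}

As in \cite{ks}, we work with $\tau=\tau(P)=\tau_{2,\frac18}(\frac14;P)$. Equivalently,
\begin{equation}\label{eq:N}
\tau=2N-1,\qquad N=\inf\Bigl\{n\ge3:\ \sup_x d_2(\delta_x\tilde PP^n,\pi)\le\tfrac18\Bigr\}.
\end{equation}
In particular $\tau\ge5$.

\begin{definition}[Warm starts]
A probability measure $\mu$ is \emph{$\beta$-warm} if $\mu\le\beta\pi$. It is \emph{$\beta$-warm in $L^2$} if $\|d\mu/d\pi\|_2^2\le\beta$. Let
\[
T(\beta)=\sup\bigl\{\tau_2(\tfrac14;\mu,P):\ \mu\text{ is $\beta$-warm in }L^2\bigr\}.
\]
For exactly half-lazy $P$, let $\beta_*=\beta_*(P)=\sup_x\|\tilde p(x,\cdot)\|_2^2\in[1,\infty]$.
\end{definition}

A $\beta$-warm measure is $\beta$-warm in $L^2$. So the hypothesis of \cite{ks}, that every $\delta_x\tilde P$ is $\beta$-warm, implies $\beta_*\le\beta$.

\begin{definition}[Dirichlet form and spectral profile]
For $f\in L^2(\pi)$ let
\[
\E(f,f)=\re\langle(I-P)f,f\rangle_\pi=\frac12\iint|f(x)-f(y)|^2\,\pi(dx)P(x,dy).
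\]
For $v>0$, with $\inf\emptyset=\infty$, let
\[
\Gamma(v)=\inf\left\{\frac{\E(f,f)}{\Var(f)}:\ f\in L^2(\pi),\ f\ge0,\ \Var(f)>0,\ \pi(f>0)\le v\right\}.
\]
\end{definition}

The profile $\Gamma$ is non-increasing. On $[1,\infty)$ it equals the spectral gap $\gamma$ of $\frac12(P+P^*)$, and $\gamma\le1$ if $P$ is lazy. For $\beta\ge1$, the spectral profile bound studied in \cite{ks} is
\begin{equation}\label{eq:rho}
\rho(\beta)=\max\left\{4\int_{4/\beta}^{512}\frac{dv}{v\,\Gamma(v)},\ 7\right\}.
\end{equation}

\begin{definition}[Sector index]\label{def:sector}
For $a\in[0,1]$, let $\Sigma_a$ be the closed convex cone $\{re^{i\phi}:r\ge0,\ |\phi|\le a\varpi/2\}$. The \emph{sector index} $a(P)$ is the least $a\in[0,1]$ such that
\[
\langle(I-P)f,f\rangle_\pi\in\Sigma_a\qquad\text{for all }f\in L^2(\pi).
\]
\end{definition}

The index is defined for every chain because $\E(f,f)\ge0$. It vanishes exactly when $P$ is reversible. As another example, suppose that the stationary flow $\pi(dx)P(x,dy)$ is a mixture of uniform flows around cycles of length at most $\ell$, where $\ell\ge2$. The form of a cycle of length $j$ is unitarily diagonalizable, with eigenvalues $1-e^{2\varpi ir/j}$ for $0\le r<j$. Hence $a(P)\le1-2/\ell$.

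The next lemma is the bound of \cite{gmt,chen}. Appendix \ref{app} repeats the argument of \cite{gmt}, to confirm that it applies to non-reversible kernels and to starts that are warm only in $L^2$.

\begin{lemma}\label{lem:gmt}
If $P$ is lazy and $\mu$ is $\beta$-warm in $L^2$, then
\[
\tau_2(\tfrac18;\mu,P)\le\int_{4/\beta}^{512}\frac{2\,dv}{v\,\Gamma(v)} .
\]
Consequently $2T(\beta)\le\rho(\beta)$. If $P$ is exactly half-lazy and $\beta\ge\beta_*$, then $\tau\le\rho(\beta)$.
\end{lemma}

\section{Precision of the Spectral Profile Bound Without Reversibility}\label{sec:main}

To bound $\rho$ from above we need lower bounds on $\Gamma$ in terms of $\tau$. We state them first and then give the main theorems. The proofs are in Section \ref{sec:proofs}. The first lemma passes from single starting points to warm starts, and deals with very small sets.

\begin{lemma}\label{lem:start}
Let $P$ be exactly half-lazy with $\tau<\infty$. Then $\log\beta_*\le\tau$ and $T(16\beta_*)\le3\tau$. Moreover,
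\begin{equation}\label{eq:small}
\E(f,f)\ge\tfrac14\|f\|_2^2\qquad\text{whenever }\pi(f\ne0)\le\frac1{4\beta_*}.
\end{equation}
\end{lemma}

If $Q$ is self-adjoint and $\|Q^k\|\le e^{-s}$ with $s\le k$, the spectral theorem gives $I-Q\ge s/(2k)$. The next lemma is our substitute for this fact. In a sector, $s$ is replaced by $s^{1-a}$.

\begin{lemma}\label{lem:sector}
Let $Q$ be a contraction on a complex Hilbert space, and let $L=I-Q$. Suppose that $\langle Lf,f\rangle\in\Sigma_a$ for all $f$, where $0\le a<1$. If $\|Q^k\|\le e^{-s}$ for an integer $k$ and a real $s$ with $1\le s\le k$, then
\[
\re\langle Lf,f\rangle\ge\frac{(1-a)^2s^{1-a}}{24\,k}\,\|f\|^2\qquad\text{for all }f .
\]
\end{lemma}

Applying it to killed chains gives the first lower bound on the profile.

\begin{lemma}\label{lem:profile}
Let $P$ be lazy, let $\beta\ge2$, and suppose that $k=T(\beta)$ is finite. Then $\|P^k-\Pi\|\le1/e$. If moreover $a(P)\le a<1$, then
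\[
\Gamma(v)\ge\frac{(1-a)^2}{96\,k}\,\max\{1,\log(1/v)\}^{1-a}\qquad\text{for all }v\ge2/\beta .
\]
\end{lemma}

The second lower bound does not depend on the sector index.

\begin{lemma}\label{lem:cheeger}
Let $P$ be exactly half-lazy with $\tau<\infty$. Then
\[
\Gamma(v)\ge\frac{1}{768\,\tau\,\beta_*v}\qquad\text{for all }v\ge\frac1{4\beta_*}.
\]
\end{lemma}

Integrating the better of the two bounds gives our main result. Recall $\Psi_a$ from \eqref{eq:Psi}. It is non-decreasing in $\beta$, and $1\le\Psi_a(\beta)\le\beta$ because $1+\log b\le b$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $P$ be an exactly half-lazy chain with $\beta_*<\infty$, and let $a\in[a(P),1]$. Then
\begin{equation}\label{eq:main}
\tau\le\rho(\beta_*)\le C\,\Psi_a(\beta_*)\,\tau .
\end{equation}
More generally, for every $\beta\ge\beta_*$,
\begin{equation}\label{eq:main2}
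\tau\le\rho(\beta)\le C\,\Psi_a(\beta_*)\,\tau+16\log(\beta/\beta_*).
\end{equation}
\end{theorem}

Taking $a=0$ in \eqref{eq:main2} gives \eqref{eq:old}. The last term in \eqref{eq:main2} is only the price of using a value of $\beta$ that is larger than necessary. Some such term is needed: if $\pi$ has no atoms then $\Gamma\le1$, so $\rho(\beta)\ge4\log\beta$, whereas $\tau$ does not depend on $\beta$.

The factor in \eqref{eq:main} is optimal for all values of both parameters.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $a\in[0,1]$ and $\beta\ge1$ there is an irreducible, exactly half-lazy chain $P$ on $[0,1]$, with Lebesgue measure as its stationary distribution, such that $a(P)\le a$, every $\delta_x\tilde P$ is $\beta$-warm, $\tau<\infty$, and
\[
\rho(\beta_*)\ge c\,\Psi_a(\beta)\,\tau .
\]
\end{theorem}

So the supremum of $\rho(\beta_*)/\tau$, over exactly half-lazy chains with $\tau<\infty$, $a(P)\le a$ and $\beta_*\le\beta$, lies between $c\Psi_a(\beta)$ and $C\Psi_a(\beta)$.

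For reversible chains the worst-case order $\log\log\beta$ cannot be lowered. However, the loss is also controlled by the spectral gap alone.

\begin{corollary}\label{cor:rev}
If $P$ is reversible and exactly half-lazy with $\tau<\infty$, then
\[
\rho(\beta_*)\le C\,\tau\log\bigl(2+\min\{\log\beta_*,\ 1/\gamma\}\bigr).
\]
\end{corollary}

For warm starts no densities are needed. The next statement therefore covers the lazy versions of Metropolis--Hastings chains and Gibbs samplers.

\begin{corollary}\label{cor:warm}
If $P$ is any lazy kernel with $a(P)\le a<1$, then for all $\beta\ge2$,
\[
2T(\beta)\le\rho(\beta)\le\frac{C}{(1-a)^2}\left(1+\int_1^{1+\log\beta}s^{a-1}ds\right)T(\beta).
\]
\end{corollary}

Finally, the comparison bound of \cite[Corollary 3.1]{ks} extends to non-reversible chains. A mixing bound for $P$, obtained by any method, transfers to $P'$.

\begin{corollary}\label{cor:comp}
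Let $P$ and $P'$ be exactly half-lazy with $\max\{\beta_*(P),\beta_*(P')\}\le\beta<\infty$. Suppose that their spectral profiles satisfy $\Gamma_{P'}\ge\Gamma_P/C_1$ for some $C_1\ge1$. Then
\[
\tau(P')\le C_1\left(C\,\Psi_{a(P)}(\beta_*(P))\,\tau(P)+16\log\frac{\beta}{\beta_*(P)}\right).
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:start}}]
Let $N$ be as in \eqref{eq:N}. We have $\delta_x\tilde PP^N\ge2^{-N}\delta_x\tilde P$, and the density of the left side has squared norm at most $65/64$. Hence
\[
\beta_*\le2\cdot4^N=2^{\tau+2}\le e^{\tau},
\]
where the last step uses $\tau\ge5$.

Let $\mu$ be $16\beta_*$-warm in $L^2$, so that $d_2(\mu,\pi)\le2^{N+3}$. Put $k=2N+6$. Splitting according to the first step at which $\tilde P$ is used gives
\[
\mu P^k=\sum_{j=1}^{N+6}2^{-j}\mu\tilde PP^{k-j}+2^{-(N+6)}\mu P^{N}.
\]
Each $\mu\tilde PP^{k-j}$ is within $\frac18$ of $\pi$, since $k-j\ge N$. By convexity,
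\[
d_2(\mu P^k,\pi)\le\tfrac18+2^{-(N+6)}2^{N+3}=\tfrac14 .
\]
Thus $T(16\beta_*)\le k=\tau+7\le3\tau$.

Finally, $|\tilde Pf|\le\sqrt{\beta_*}\|f\|_2$ pointwise by Cauchy--Schwarz. If $\pi(f\ne0)\le1/(4\beta_*)$, then
\[
|\langle\tilde Pf,f\rangle_\pi|\le\sqrt{\beta_*}\,\|f\|_2\,\pi(|f|)\le\tfrac12\|f\|_2^2 .
\]
Since $I-P=\frac12(I-\tilde P)$, this gives \eqref{eq:small}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sector}}]
\textit{Step 1: two bounds on the semigroup.} If $z\in\Sigma_{1-a}$, then $\re\langle zLf,f\rangle\ge0$ for all $f$. So $t\mapsto\|e^{-tzL}f\|^2$ is non-increasing, and
\begin{equation}\label{eq:contr}
\|e^{-zL}\|\le1\qquad(z\in\Sigma_{1-a}).
\end{equation}
Next, $\|Q^n\|\le e^{-s\lfloor n/k\rfloor}\le e^{s-sn/k}$, and $1-e^{-s/k}\ge s/(2k)$ because $s\le k$. Expanding $e^{-tL}=e^{-t}\sum_nt^nQ^n/n!$ gives
\begin{equation}\label{eq:late}
\|e^{-tL}\|\le\exp\bigl(s-t(1-e^{-s/k})\bigr)\le e^{-s}\qquad(t\ge4k).
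\end{equation}

\textit{Step 2: decay at an earlier time.} We use Hadamard's three-lines theorem in the following form. Let $G$ be bounded and continuous on the strip $0\le\re\zeta\le d$ and holomorphic inside it. If $|G|\le1$ on $\re\zeta=0$ and $|G|\le e^{-s}$ on $\re\zeta=d$, then $|G(x)|\le e^{-sx/d}$ for $0\le x\le d$.

Fix unit vectors $f,g$, take $d=\varpi/2$, and set
\[
G(\zeta)=\bigl\langle\exp\bigl(-4k(\sin\zeta)^{1-a}L\bigr)f,\ g\bigr\rangle,
\]
with the principal branch of the power. The real part of $\sin(x+iy)$ is $\sin x\cosh y$, which is non-negative on the strip and positive inside it. So $G$ is continuous on the strip and holomorphic inside it, and $(\sin\zeta)^{1-a}\in\Sigma_{1-a}$. By \eqref{eq:contr}, $|G|\le1$ on the whole strip. On the right edge $\sin\zeta=\cosh y\ge1$, so $|G|\le e^{-s}$ there by \eqref{eq:late}.

Apply the theorem at $x=\arcsin(1/s)\ge1/s$ and take the supremum over $f,g$. This gives
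\[
\|e^{-t_1L}\|\le e^{-2/\varpi},\qquad t_1=4k\,s^{a-1}.
\]
Therefore $L$ is invertible, with $L^{-1}=\int_0^\infty e^{-tL}dt$, and
\begin{equation}\label{eq:inv}
\|L^{-1}\|\le\frac{t_1}{1-e^{-2/\varpi}}\le12\,k\,s^{a-1}.
\end{equation}

\textit{Step 3: from the inverse to the quadratic form.} Write $L=L_1+iL_2$ with $L_1,L_2$ self-adjoint, and let $q(f)=\langle L_1f,f\rangle=\re\langle Lf,f\rangle$. By hypothesis, $|\langle L_2f,f\rangle|\le\tan(a\varpi/2)\,q(f)$. Cauchy--Schwarz for $L_1$ and polarization for $L_2$ give the usual sector inequality (see \cite[Chapter VI, \S1]{kato})
\[
|\langle Lu,f\rangle|\le\kappa\,q(u)^{1/2}q(f)^{1/2},\qquad
\kappa=1+\tan\frac{a\varpi}2\le\frac{\sqrt2}{\cos(a\varpi/2)}\le\frac{\sqrt2}{1-a}.
\]
Take $u=L^{-1}f$. Then $q(u)=\re\langle f,u\rangle\le\|L^{-1}\|\,\|f\|^2$, and so
\[
\|f\|^4=|\langle Lu,f\rangle|^2\le\kappa^2\,\|L^{-1}\|\,\|f\|^2\,q(f).
\]
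The lemma now follows from \eqref{eq:inv}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:profile}}]
Suppose that $f\ge0$, $\pi(f)\le1$ and $\|f\|_2^2\le\beta-1$. Then $h=f+1-\pi(f)$ is a probability density with $\|h\|_2^2=1+\Var(f)\le\beta$. By the definition of $k$,
\begin{equation}\label{eq:pos}
\|(P^*)^kf-\pi(f)\|_2=\|(P^*)^kh-1\|_2\le\tfrac14 .
\end{equation}
In particular \eqref{eq:pos} holds for all $f\ge0$ with $\|f\|_2=1$. Split a real function into its positive and negative parts, and a complex function into its real and imaginary parts. This gives $\|P^k-\Pi\|\le\sqrt2/4<1/e$.

Now let $a(P)\le a<1$. Apply Lemma \ref{lem:sector} with $s=1$ to the restriction of $P$ to functions of mean zero. We obtain $\Gamma(v)\ge(1-a)^2/(24k)$ for every $v$. This proves the claim for $v>e^{-4}$.

Let $2/\beta\le v\le e^{-4}$, and let $A$ satisfy $0<\pi(A)\le v$. Consider the operator $P_Af=\one_APf$ on the space of $L^2$ functions that vanish outside $A$. It is a contraction, and $\langle(I-P_A)f,f\rangle_\pi=\langle(I-P)f,f\rangle_\pi\in\Sigma_a$. Take $f$ in this space with $\|f\|_2^2=1/v$. Then $\pi(|f|)\le1$ and $1/v\le\beta-1$, so \eqref{eq:pos} applies to $|f|$. Since $|(P_A^*)^kf|\le(P^*)^k|f|$, we get $\|(P_A^*)^kf\|_2^2\le1+\frac1{16}$. Hence
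\[
\|P_A^k\|\le\sqrt{17v/16}\le v^{1/4}=e^{-s},\qquad s=\tfrac14\log(1/v)\ge1 .
\]
Laziness gives $P_A^k\one_A\ge2^{-k}\one_A$, which forces $s\le k$. By Lemma \ref{lem:sector}, every $f$ that vanishes outside $A$ satisfies
\[
\E(f,f)\ge\frac{(1-a)^2(\log(1/v))^{1-a}}{96\,k}\,\|f\|_2^2 .
\]
Since $\Var(f)\le\|f\|_2^2$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cheeger}}]
Let $k=T(16\beta_*)$. By Lemmas \ref{lem:start} and \ref{lem:profile}, $k\le3\tau$ and $\|P^k-\Pi\|\le1/e$. Let $(X_j)$ be the stationary chain. For $\pi(A)\le\frac12$, a union bound gives
\begin{equation}\label{eq:cond}
k\,\E(\one_A,\one_A)\ge\mathbb P(X_0\in A,\ X_k\notin A)\ge(1-e^{-1})\Var(\one_A)\ge\tfrac14\pi(A).
\end{equation}

Let $1/(4\beta_*)\le v\le\frac12$, and let $f\ge0$ satisfy $\pi(f>0)\le v$. We claim that
\begin{equation}\label{eq:claim}
\E(f,f)\ge\frac{\|f\|_2^2}{768\,\tau\beta_*v}.
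\end{equation}
By truncation we may assume that $f$ is bounded. As in \cite{kllot}, we compare $f$ with a step function. Put $v_0=1/(4\beta_*)$ and $\ell=\lceil v/v_0\rceil\le8\beta_*v$, and define
\[
t_i=\inf\{t\ge0:\ \pi(f>t)\le(v-iv_0)_+\},\qquad0\le i\le\ell .
\]
Then $0=t_0\le\dots\le t_\ell=\operatorname{ess\,sup}f$, and $\pi(t_{i-1}<f<t_i)\le v_0$ for $1\le i\le\ell$. Let
\[
\psi_i(t)=\bigl(\min\{t-t_{i-1},\,t_i-t\}\bigr)_+,\qquad\psi=\sum_{i=1}^\ell\psi_i,\qquad\Phi(t)=\int_0^t\psi(u)\,du .
\]
The functions $\psi_i$ are non-zero on disjoint intervals, and $\sum_i|\psi_i(t)-\psi_i(u)|\le|t-u|$. Applying \eqref{eq:small} to each $\psi_i(f)$ gives
\begin{equation}\label{eq:step}
\|\psi(f)\|_2^2=\sum_i\|\psi_i(f)\|_2^2\le4\sum_i\E(\psi_i(f),\psi_i(f))\le4\E(f,f).
\end{equation}
For $0\le t\le t_\ell$, the points $t_i$ cut $[0,t]$ into at most $\ell$ intervals. An interval of length $d$ contributes at least $d^2/4$ to $\Phi(t)$. So $\Phi(t)\ge t^2/(4\ell)$ by Cauchy--Schwarz. Also $|\Phi(t)-\Phi(u)|\le\psi(t)|t-u|+\frac12|t-u|^2$, because $\psi$ is $1$-Lipschitz. With $g=\Phi(f)$ we obtain
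\begin{align*}
\frac{\|f\|_2^2}{16k\ell}\le\frac{\pi(g)}{4k}
&\stackrel{(i)}{\le}\int_0^\infty\E(\one_{\{g>t\}},\one_{\{g>t\}})\,dt
=\frac12\iint|g(x)-g(y)|\,\pi(dx)P(x,dy)\\
&\stackrel{(ii)}{\le}\frac12\|\psi(f)\|_2\sqrt{2\E(f,f)}+\frac12\E(f,f)
\stackrel{(iii)}{\le}2\E(f,f).
\end{align*}
Here (i) is \eqref{eq:cond}, (ii) is Cauchy--Schwarz, and (iii) is \eqref{eq:step}. Since $32k\ell\le768\tau\beta_*v$, this proves \eqref{eq:claim}, and hence the lemma for $v\le\frac12$.

For $v>\frac12$, let $f$ be real with median $t$. Apply \eqref{eq:claim}, with $\frac12$ in place of $v$, to $(f-t)_+$ and $(f-t)_-$. Their Dirichlet forms sum to at most $\E(f,f)$, and their squared norms sum to at least $\Var(f)$. So $\Gamma(v)\ge1/(384\tau\beta_*)\ge1/(768\tau\beta_*v)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The inequality $\tau\le\rho(\beta)$ is Lemma \ref{lem:gmt}. For the other inequality we may assume that $\tau<\infty$. Combine Lemma \ref{lem:start}, Lemma \ref{lem:profile} with $16\beta_*$ in place of $\beta$, and Lemma \ref{lem:cheeger}. Whenever $e^{-s}\ge1/(4\beta_*)$, they give
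\begin{equation}\label{eq:both}
\frac1{\Gamma(e^{-s})}\le768\,\tau\,\varphi(s),\qquad
\varphi(s)=\min\left\{\frac{\max\{1,s\}^{a-1}}{(1-a)^2},\ \beta_*e^{-s}\right\}.
\end{equation}
The first entry of the minimum is read as $\infty$ if $a=1$.

Let $b=(1-a)^2\beta_*$. If $b\le1$, the second entry gives
\[
\int_{-\log512}^\infty\varphi(s)\,ds\le512\beta_*=512\,\Psi_a(\beta_*).
\]
If $b>1$, use the first entry for $s\le1+\log b$ and the second for larger $s$:
\[
\int_{-\log512}^\infty\varphi(s)\,ds\le\frac1{(1-a)^2}\left(\log512+1+\int_1^{1+\log b}s^{a-1}ds+\frac1e\right)\le8\,\Psi_a(\beta_*).
\]
In both cases, the substitution $v=e^{-s}$ yields
\[
4\int_{1/(4\beta_*)}^{512}\frac{dv}{v\,\Gamma(v)}\le C\,\Psi_a(\beta_*)\,\tau .
\]
If $4/\beta<1/(4\beta_*)$, the range $4/\beta\le v\le1/(4\beta_*)$ remains. There $\Gamma\ge\frac14$ by \eqref{eq:small}, so this range contributes at most $16\log(\beta/\beta_*)$ to \eqref{eq:rho}. Finally $7\le2\Psi_a(\beta_*)\tau$. This proves \eqref{eq:main2}, and \eqref{eq:main} is the case $\beta=\beta_*$.
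\end{proof}

We turn to the examples. Each is built from a finite chain with one state $o$ of mass close to $1$, to which several traps are attached. The chain crosses a trap in one direction only, so it leaves quickly. The cells of small mass at the two ends of a trap cost the chain almost no time, but they allow a test function to decay gradually. They produce the factor $(1-a)^{-2}$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
In Steps 1--4 we assume that $b=(1-a)^2\beta\ge2e^{16}$, so in particular $a<1$. Put $\eps=1-a$ and $m=\lceil\eps^{-2}\rceil\le2\eps^{-2}$. Let $n_1\ge8$ be the largest power of two with $2e^{2n_1}\le b$, and let $\mathcal D=\{8,16,32,\dots,n_1\}$. Let
\[
Mf(x)=f(x)-\sum_{r\ge1}w_rf(x+r)
\]
be the operator on $\ell^2(\mathbb Z)$ from Proposition \ref{prop:frac}, and let $f_n$ be the functions from part (c) of that proposition. Inner products without a subscript are those of $\ell^2(\mathbb Z)$.

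\medskip
\textit{Step 1: one trap.} Fix $n\in\mathcal D$. Partition the finite interval $D=\{f_n>0\}$ into cells as follows. The \textit{heavy} cells are the $2n+1$ singletons $\{x\}$ with $|x|\le n$. The \textit{light} cells are the non-empty sets of the form $\{x>n:f_n(x)=i/m\}$ or $\{x<-n:f_n(x)=i/m\}$, with $1\le i\le m$. Every cell is an interval on which $f_n$ is constant, and there are at most $2m$ light cells. Let $V_n$ be the set of cells, and adjoin a state $o$. For distinct cells $J,J'$ define the flows
\[
F_n(J,J')=-\langle M\one_{J'},\one_J\rangle,\qquad
F_n(J,o)=\langle M\one_D,\one_J\rangle,\qquad
F_n(o,J)=\langle M\one_J,\one_D\rangle .
\]
These are non-negative, since $w_r\ge0$ and $\sum_rw_r\le1$. Moreover $F_n(J,J')=0$ unless $J'$ lies to the right of $J$. The total flow out of a cell $J$ and the total flow into it both equal $\langle M\one_J,\one_J\rangle$, which is at least $1$ by Proposition \ref{prop:frac}(b). At $o$, both totals equal $\langle M\one_D,\one_D\rangle$.

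For $u:V_n\cup\{o\}\to\mathbb C$, let $u^{(n)}=\sum_{J\in V_n}(u(J)-u(o))\one_J\in\ell^2(\mathbb Z)$. Then
\begin{equation}\label{eq:lump}
\sum_{\substack{J,J'\in V_n\cup\{o\}\\ J\ne J'}}F_n(J,J')\bigl(u(J)-u(J')\bigr)\overline{u(J)}=\langle Mu^{(n)},u^{(n)}\rangle .
\end{equation}
If $u(o)=0$, this follows by expanding the right side. Neither side changes when a constant is added to $u$, because inflow equals outflow at every state.

\medskip
\textit{Step 2: the chain.} Let $V$ consist of a single state $o$ and disjoint copies of the sets $V_n$, $n\in\mathcal D$. Give each heavy cell of $V_n$ the mass $\nu(J)=e^{-2n}$, and each light cell the mass $\nu(J)=e^{-2n}/m$. Then $\nu(V_n)\le(2n+3)e^{-2n}\le e^{-n}$. Give $o$ the remaining mass, so that $\nu$ is a probability measure and $\nu(o)\ge1-2e^{-8}>0.999$. For distinct $J,J'\in V_n\cup\{o\}$ set
\[
K(J,J')=\frac{\eta\,n\,e^{-2n}F_n(J,J')}{\nu(J)} .
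\]
There are no transitions between different traps. Fix $\eta\in(0,1]$ so small that all off-diagonal row sums are at most $\frac12$, and choose the diagonal to make $K$ stochastic. The measure $\nu$ is stationary for $K$ because the flows are balanced. Every cell has positive flow to $o$ or to a cell on its right, and positive flow from $o$ or from a cell on its left. So $K$ is irreducible. By \eqref{eq:lump} and Proposition \ref{prop:frac}(a),
\begin{equation}\label{eq:formK}
\langle(I-K)u,u\rangle_\nu=\eta\sum_{n\in\mathcal D}ne^{-2n}\langle Mu^{(n)},u^{(n)}\rangle\in\Sigma_a .
\end{equation}

Let $\pi$ be Lebesgue measure on $[0,1]$, and partition $[0,1]$ into intervals $\X_J$ of length $\nu(J)$, $J\in V$. Set $\tilde p(x,y)=K(J,J')/\nu(J')$ for $x\in\X_J$ and $y\in\X_{J'}$. Then $P=\frac12(I+\tilde P)$ is irreducible and exactly half-lazy, with stationary distribution $\pi$. For $f\in L^2(\pi)$, let $u(J)$ be the mean of $f$ on $\X_J$, and let $f^\perp=f-\sum_Ju(J)\one_{\X_J}$. Then
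\begin{equation}\label{eq:formP}
\langle(I-P)f,f\rangle_\pi=\tfrac12\langle(I-K)u,u\rangle_\nu+\tfrac12\|f^\perp\|_2^2\in\Sigma_a ,
\end{equation}
so $a(P)\le a$. Also $\tilde p\le me^{2n_1}\le\eps^{-2}b=\beta$, so every $\delta_x\tilde P$ is $\beta$-warm. A heavy cell $J$ of $V_{n_1}$ gives $\beta_*\ge K(J,J)^2/\nu(J)\ge e^{2n_1}/4$. Hence
\begin{equation}\label{eq:range}
4/\beta_*\le e^{-n_1}.
\end{equation}

\medskip
\textit{Step 3: the mixing time is at most $50/\eta$.} Let $\bar K=\frac12(I+K)$ and $k=\lceil24/\eta\rceil$. For $x\in\X_J$, the measure $\delta_x\tilde PP^k$ is uniform on each interval $\X_{J'}$ and gives it mass $K\bar K^k(J,J')$. By convexity and \eqref{eq:N}, the bound $\tau\le2k\le50/\eta$ will follow once we show that
\begin{equation}\label{eq:goal}
d_2(\delta_J\bar K^k,\nu)\le\tfrac18\qquad\text{for all }J\in V .
\end{equation}
For every $j\ge0$ we have
\begin{equation}\label{eq:fromo}
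d_2(\delta_o\bar K^j,\nu)\le d_2(\delta_o,\nu)=\bigl(1/\nu(o)-1\bigr)^{1/2}\le\tfrac1{30},
\end{equation}
which settles the case $J=o$.

Now run the chain $(Y_j)$ with kernel $\bar K$ from a cell of $V_n$. Let $\sigma$ be the first time it is at $o$. Let $\sigma'\le\sigma$ be the first time $j\ge0$ at which it is at $o$ or at a heavy cell. Put $p=\eta n/2$. In one step the chain leaves a heavy cell of $V_n$ with probability at least $p$, and a light cell of $V_n$ with probability at least $mp$. Before time $\sigma$ it moves only to the right, so it never returns to a cell that it has left. Given the sequence of cells visited, the holding times are independent geometric variables. A geometric variable $Z\ge1$ with success probability $q$ satisfies
\[
\mathbb E\bigl[(1-\theta)^{-Z}\bigr]=\frac{q}{q-\theta}\qquad(0<\theta<q).
\]
Markov's inequality with $\theta=p/2$, and then with $\theta=mp/2$, gives
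\begin{align}
\mathbb P(\sigma>k)&\le2^{2n+1}\Bigl(1-\frac1{2m}\Bigr)^{-2m}e^{-kp/2}\le2^{2n+3}e^{-6n}\le e^{-4n},\label{eq:tail1}\\
\mathbb P(\sigma'>k)&\le2^{2m}e^{-kmp/2}\le e^{-5nm}.\label{eq:tail2}
\end{align}

Write the density of $Y_k$ with respect to $\nu$ as $h_1+h_2+h_3$, according to the events $\{\sigma\le k\}$, $\{\sigma'\le k<\sigma\}$ and $\{\sigma'>k\}$. We bound the three terms in $L^2(\nu)$.
\begin{itemize}
\item By the strong Markov property at $\sigma$ and \eqref{eq:fromo}, $\|h_1-\mathbb P(\sigma\le k)\|_2\le\frac1{30}$.
\item A heavy cell $J$ of $V_n$ satisfies $\delta_J\le e^{2n}\nu$, and hence $\delta_J\bar K^j\le e^{2n}\nu$ for all $j$. The strong Markov property at $\sigma'$ gives $h_2\le e^{2n}$. By \eqref{eq:tail1}, $\|h_2\|_2^2\le e^{2n}\,\mathbb P(\sigma>k)\le e^{-2n}$.
\item The function $h_3$ is supported on the light cells of $V_n$. By \eqref{eq:tail2}, $\|h_3\|_2\le\sqrt m\,e^{n}\,\mathbb P(\sigma'>k)\le e^{-n}$.
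\end{itemize}
Therefore $\|h_1+h_2+h_3-1\|_2\le\frac1{30}+2e^{-n}+e^{-4n}<\frac18$. This proves \eqref{eq:goal}.

\medskip
\textit{Step 4: the spectral profile.} Fix $n\in\mathcal D$. Define $f$ on $[0,1]$ by giving it, on $\X_J$ with $J\in V_n$, the value of $f_n$ on $J$, and the value $0$ elsewhere. Then $\pi(f>0)\le e^{-n}$, and so
\[
\Var(f)\ge(1-e^{-n})\|f\|_2^2\ge ne^{-2n}.
\]
By \eqref{eq:formK}, \eqref{eq:formP} and Proposition \ref{prop:frac}(c),
\[
\E(f,f)=\tfrac12\eta\,ne^{-2n}\langle Mf_n,f_n\rangle\le C\eta\,ne^{-2n}\eps^2n^{1-a}.
\]
Hence $\Gamma(v)\le C\eta\,\eps^2n^{1-a}$ for $v\ge e^{-n}$. The intervals $(e^{-n},e^{-n/2})$, $n\in\mathcal D$, are disjoint, and they lie in $[4/\beta_*,512]$ by \eqref{eq:range}. Together with Step 3, this gives
\begin{equation}\label{eq:sum}
\rho(\beta_*)\ge\sum_{n\in\mathcal D}\frac{2n}{C\eta\,\eps^2n^{1-a}}\ge\frac{c\,\tau}{\eps^2}\sum_{n\in\mathcal D}n^a .
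\end{equation}
By maximality of $n_1$ we have $b<2e^{4n_1}$, so $1+\log b\le5n_1$. Since $\int_n^{2n}s^{a-1}ds\le n^a$,
\[
\eps^2\Psi_a(\beta)\le1+\int_1^{5n_1}s^{a-1}ds\le8+\sum_{n\in\mathcal D}n^a+3n_1^a\le12\sum_{n\in\mathcal D}n^a .
\]
With \eqref{eq:sum}, this proves the theorem when $b\ge2e^{16}$.

\medskip
\textit{Step 5: the remaining parameters.} Let $(1-a)^2\beta<2e^{16}$, which includes the case $a=1$. Since $\Psi_a(\beta)\le\beta$, it suffices to achieve $\rho(\beta_*)\ge c\beta\tau$. If $\beta\ge2e^{16}$, choose $a'\in[0,a)$ with $(1-a')^2\beta=2e^{16}$. The chain constructed above for $(a',\beta)$ has $a(P)\le a$ and
\[
\rho(\beta_*)\ge\frac{c\,\tau}{(1-a')^2}=\frac{c}{2e^{16}}\,\beta\tau .
\]
If $\beta<2e^{16}$, take $\tilde p\equiv1$. This chain is reversible, with $\beta_*=1$ and $\tau=5$, so $\rho(\beta_*)\ge\tau\ge\beta\tau/(2e^{16})$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rev}}]
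Theorem \ref{thm:upper} with $a=0$ gives $\rho(\beta_*)\le C\tau\log(2+\log\beta_*)$. For the other bound, note that $\gamma>0$ by \eqref{eq:both}, and substitute $v=e^{-s}$ in \eqref{eq:rho}. By Lemma \ref{lem:start}, the variable $s$ ranges over a subinterval of $[-\log512,\tau]$. On this subinterval, $\Gamma\ge\gamma$ and \eqref{eq:both} give
\[
\frac1{\Gamma(e^{-s})}\le\min\left\{\frac1\gamma,\ \frac{768\,\tau}{\max\{1,s\}}\right\}.
\]
The integrals of the right side over $[-\log512,0]$, $[0,\gamma\tau]$ and $[\gamma\tau,\tau]$ are at most $C\tau$, $\tau$ and $C\tau\log(1/\gamma)$ respectively. Hence $\rho(\beta_*)\le C\tau\log(2+1/\gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:warm}}]
The first inequality is Lemma \ref{lem:gmt}. The second is trivial if $T(\beta)=\infty$. Otherwise, insert the bound of Lemma \ref{lem:profile} into \eqref{eq:rho} and substitute $v=e^{-s}$.
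\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:comp}}]
Lemma \ref{lem:gmt} and the hypothesis give $\tau(P')\le\rho_{P'}(\beta)\le C_1\rho_P(\beta)$. Now apply \eqref{eq:main2} to $P$.
\end{proof}

\appendix
\section{Appendix}\label{app}

\begin{proposition}\label{prop:frac}
Let $0\le a<1$, $\eps=1-a$ and $m=\lceil\eps^{-2}\rceil$. Define $w_r$ by $1-(1-z)^a=\sum_{r\ge1}w_rz^r$ for $|z|<1$. Then $w_r\ge0$ and $\sum_rw_r\le1$. The operator $Mf(x)=f(x)-\sum_{r\ge1}w_rf(x+r)$ on $\ell^2(\mathbb Z)$ has the following properties.
\begin{enumerate}
\item[(a)] $\langle Mf,f\rangle\in\Sigma_a$ for all $f\in\ell^2(\mathbb Z)$.
\item[(b)] If $J$ is an interval with $\ell\ge1$ points, then $1\le\langle M\one_J,\one_J\rangle\le2\ell^{\eps}$.
\item[(c)] For each integer $n\ge1$ there is a finitely supported, even function $f_n:\mathbb Z\to\{0,\frac1m,\frac2m,\dots,1\}$, non-increasing in $|x|$ and equal to $1$ on $[-n,n]$, such that
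\[
\langle Mf_n,f_n\rangle\le C\eps^2n^{\eps},
\]
where $C$ is universal.
\end{enumerate}
\end{proposition}

\begin{proof}
The numbers $t_i=1-\sum_{r\le i}w_r$ have generating function $(1-z)^{a-1}$. So $t_i=\prod_{j=1}^i(1-a/j)>0$ and $w_r=at_{r-1}/r\ge0$. Since $\sum_{j=2}^i1/j\ge\log\frac{i+1}2$,
\begin{equation}\label{eq:w}
t_i\le2\eps(i+1)^{-a}\quad(i\ge1),\qquad w_1\le1,\qquad w_r\le2\eps r^{-1-a}\quad(r\ge2).
\end{equation}
In particular $\sum_rw_r\le1$, with equality if $a>0$.

(a) If $a=0$, then $M=I$. Otherwise $M$ is the Fourier multiplier with symbol $(1-e^{i\xi})^a$. The symbol lies in $\Sigma_a$ because $\re(1-e^{i\xi})\ge0$. The claim follows from Plancherel's identity and the convexity of $\Sigma_a$.

(b) We have $\langle M\one_J,\one_J\rangle=\sum_{i=0}^{\ell-1}t_i$. This is at least $t_0=1$. By \eqref{eq:w} it is at most $1+2\eps\int_1^\ell t^{-a}dt\le2\ell^\eps$.

(c) If $a\le\frac12$, take $f_n=\one_{[-n,n]}$. By (b), $\langle Mf_n,f_n\rangle\le6n^\eps\le24\eps^2n^\eps$.

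Let $a>\frac12$. Since $\sum_rw_r=1$, every real, finitely supported $g$ satisfies
\begin{equation}\label{eq:energy}
\langle Mg,g\rangle=\frac12\sum_{x<y}w_{y-x}\bigl(g(x)-g(y)\bigr)^2 .
\end{equation}
Put $R=ne^{1/\eps}$, so that $R^\eps=en^\eps$. Write $[x]=\max\{|x|,n\}$, and consider the logarithmic cut-off
\[
g(x)=\bigl(1-\eps\log([x]/n)\bigr)_+ .
\]
It equals $1$ on $[-n,n]$ and vanishes for $|x|\ge R$. Suppose that $|x|\le|y|$ and $|x-y|=r$. Then $|g(x)-g(y)|\le\eps\log(1+r/[x])$, and the difference is zero unless $|x|<R$. Hence
\[
\langle Mg,g\rangle\le\eps^2\sum_{|x|<R}\ \sum_{r\ge1}w_r\log^2(1+r/[x]).
\]
For an integer $u\ge1$, use $\log^2(1+t)\le t^2$ when $r\le u$, and $\log^2(1+t)\le Ct^{1/4}$ when $r>u$. Since $a>\frac12$, this gives
\[
\sum_{r\ge1}r^{-1-a}\log^2(1+r/u)\le u^{-2}\sum_{r\le u}r^{1-a}+Cu^{-1/4}\sum_{r>u}r^{-3/4-a}\le Cu^{-a}.
\]
Treating $r=1$ separately and using \eqref{eq:w} for $r\ge2$, we obtain
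\begin{equation}\label{eq:g}
\langle Mg,g\rangle\le\eps^2\sum_{|x|<R}\bigl([x]^{-2}+C\eps[x]^{-a}\bigr)\le C\eps^2(1+R^\eps)\le C\eps^2n^\eps .
\end{equation}
For $0<t<1$, the set $\{g>t\}$ is an interval with at most $3R$ points. By \eqref{eq:energy} and (b),
\begin{equation}\label{eq:g1}
\frac12\sum_{x<y}w_{y-x}|g(x)-g(y)|=\int_0^1\langle M\one_{\{g>t\}},\one_{\{g>t\}}\rangle\,dt\le2(3R)^\eps\le Cn^\eps .
\end{equation}

It remains to round $g$. Let $U$ be uniform on $[0,1)$ and set $f=\lfloor mg+U\rfloor/m$. For each value of $U$, the function $f$ is even, finitely supported, non-increasing in $|x|$ and equal to $1$ on $[-n,n]$, and it takes the required values. Fix $x,y$ and put $d=|g(x)-g(y)|$. The random variable $m|f(x)-f(y)|$ has mean $md$ and takes only the values $\lfloor md\rfloor$ and $\lceil md\rceil$. So its variance is at most $md$, and
\[
\mathbb E\bigl[(f(x)-f(y))^2\bigr]\le d^2+d/m .
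\]
By \eqref{eq:energy}, \eqref{eq:g}, \eqref{eq:g1} and $1/m\le\eps^2$, we get $\mathbb E\langle Mf,f\rangle\le C\eps^2n^\eps$. Some value of $U$ therefore gives a suitable $f_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gmt}}]
We may assume that $\gamma>0$, since otherwise the integral is infinite. Let $h_j$ be the density of $\mu P^j$, and let $W_j=\Var(h_j)=d_2(\mu P^j,\pi)^2$. The sequence $W_j$ is non-increasing, and $W_0\le\beta$. For real $h$,
\[
\|P^*h\|_2^2=\tfrac14\bigl(\|h\|_2^2+2\langle\tilde Ph,h\rangle_\pi+\|\tilde P^*h\|_2^2\bigr)\le\langle Ph,h\rangle_\pi .
\]
So $W_j-W_{j+1}\ge\E(h_j,h_j)$.

Suppose that $W_j>0$, and put $v_j=4/W_j$ and $f=(h_j-W_j/4)_+$. Markov's inequality gives $\pi(f>0)\le v_j$. Since $f^2\ge h_j^2-W_jh_j/2$ and $\pi(f)\le1$, we have $\Var(f)\ge W_j/2$. Thus $\E(h_j,h_j)\ge\E(f,f)\ge\Gamma(v_j)W_j/2$, and $W_{j+1}\le W_je^{-\Gamma(v_j)/2}$. If also $W_{j+1}>0$, the monotonicity of $\Gamma$ gives
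\[
\int_{v_j}^{v_{j+1}}\frac{2\,dv}{v\,\Gamma(v)}\ge\frac{2}{\Gamma(v_j)}\log\frac{W_j}{W_{j+1}}\ge1 .
\]
Summing over $j<k$ shows that $W_k>1/64$ implies $k\le\int_{4/\beta}^{256}2\,dv/(v\Gamma(v))$. The integral over $[256,512]$ equals $(2\log2)/\gamma\ge1$, and the first claim follows. The other two claims follow from it by \eqref{eq:N} and \eqref{eq:rho}.
\end{proof}

\end{document}
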